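# ON THE SPECTRUM OF A SPLITTING ITERATION FOR SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salkuyeh et al. (J. Appl. Math. & Informatics 36 (2018) 459–474) found the spectrum of a two-parameter splitting iteration, and a condition for its convergence, for saddle point problems with a symmetric positive definite (1,1)-block and a constraint matrix of full row rank. Their proof forms the iteration matrix and reduces it by three similarity transformations. We give a short proof of the whole theorem, for all positive parameters, in which one block row operation yields the characteristic polynomial in factored form.

AMS Mathematics Subject Classification: 65F10, 65F08, 15A18.

*Key words and phrases*: Saddle point problem, splitting preconditioner, characteristic polynomial, convergence.

## 1. Introduction

Let $A\in\mathbb{R}^{n\times n}$ be symmetric positive definite (SPD) and let $B\in\mathbb{R}^{m\times n}$ have rank $m\leqslant n$. Our subject is the saddle point problem

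$$\mathcal{A}u\equiv\begin{pmatrix}A&B^T\\-B&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\-g\end{pmatrix}\equiv b, \tag{1}$$

with $x,f\in\mathbb{R}^n$ and $y,g\in\mathbb{R}^m$. Incompressible flow and constrained optimization are two sources of such systems (see [3]).

Many solvers for (1) descend from the Uzawa iteration. Fortin and Glowinski in [7] analyzed its augmented Lagrangian version, in which a multiple of $B^TB$ is added to $A$. Golub and Greif in [8] examined how this augmentation affects the spectrum and the conditioning of the system. Bai and Wang in [1] analyzed the parameterized inexact Uzawa method, and Chen and Jiang in [5] introduced a generalization known as GPIU. Cao et al. in [4] singled out a one-parameter GPIU method and showed that it converges for every positive value of the parameter.

Salkuyeh et al. in [9] added a second parameter and called the resulting method GPIU2. Their main result, [9, Theorem 2.1], lists all eigenvalues of the iteration matrix and gives a condition for convergence. The proof, which they model on [4] and present as a sketch, computes the iteration matrix and uses a singular value decomposition to reduce it to $2\times2$ blocks.

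Here we obtain the same theorem by evaluating one determinant. The tool is classical: it is the row operation behind Schur's determinant formula. The proof is short because the pivot block is a multiple of the identity, and the block left after elimination contains the scalar factor $\lambda-1$. The eigenvalues and their multiplicities therefore appear together.

Section 2 contains the theorem and its complete proof. Section 3 recovers the known consequences for the parameters. The proof is compared with earlier arguments in Section 4, and Section 5 concludes.

## 2. Convergence of the method

For $\eta,\theta>0$, the preconditioner of [9] is

$$\mathcal{Q}_{\eta,\theta}=\begin{pmatrix}A+\eta\theta B^TB&0\\-(1+\theta)B&\frac1\eta I\end{pmatrix}.$$

It is nonsingular, because it is block triangular with SPD diagonal blocks. The GPIU2 method is

$$\mathcal{Q}_{\eta,\theta}u^{(k+1)}=(\mathcal{Q}_{\eta,\theta}-\mathcal{A})u^{(k)}+b, \tag{2}$$

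so its iteration matrix is $\Upsilon_{\eta,\theta}=I-\mathcal{Q}_{\eta,\theta}^{-1}\mathcal{A}$. We write $\rho(\cdot)$ for the spectral radius.

**Theorem 2.1** (Salkuyeh, Abdolmaleki and Karimi [9]). *Suppose that $A\in\mathbb{R}^{n\times n}$ is SPD, $B\in\mathbb{R}^{m\times n}$ has rank $m$, and $\eta,\theta>0$. Denote the singular values of $BA^{-\frac12}$ by $\sigma_1\geqslant\cdots\geqslant\sigma_m>0$. Then the $n+m$ eigenvalues of $\Upsilon_{\eta,\theta}$, counted with algebraic multiplicity, are $0$, taken $n$ times, and*

$$\mu_i=1-\frac{\eta\sigma_i^2}{1+\eta\theta\sigma_i^2},\qquad i=1,\ldots,m. \tag{3}$$

*Furthermore, $\rho(\Upsilon_{\eta,\theta})<1$ if and only if*

$$\theta>\max\Big\{0,\ \frac12-\frac1{\eta\sigma_1^2}\Big\}. \tag{4}$$

*Proof.* By the definition of singular values, the eigenvalues of $A^{-\frac12}B^TBA^{-\frac12}$ are $\sigma_1^2,\ldots,\sigma_m^2$ and $n-m$ zeros. Thus, for every scalar $s$,

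$$\det(A+sB^TB)=\det A\,\prod_{i=1}^m(1+s\sigma_i^2). \tag{5}$$

Let $\lambda\neq0$. In the matrix

$$\lambda\mathcal{Q}_{\eta,\theta}-\mathcal{A}=\begin{pmatrix}(\lambda-1)A+\lambda\eta\theta B^TB&-B^T\\ \big(1-(1+\theta)\lambda\big)B&\frac\lambda\eta I\end{pmatrix},$$

add $\frac\eta\lambda B^T$ times the second block row to the first. The determinant is unchanged, the $(1,2)$-block vanishes, and the $(1,1)$-block becomes

$$(\lambda-1)A+\frac\eta\lambda\big(\theta\lambda^2-(1+\theta)\lambda+1\big)B^TB=(\lambda-1)\Big(A+\frac{\eta(\theta\lambda-1)}{\lambda}B^TB\Big).$$

Multiplying the determinants of the two diagonal blocks and using (5), we get

$$\det(\lambda\mathcal{Q}_{\eta,\theta}-\mathcal{A})=\frac{\det A}{\eta^m}\,(\lambda-1)^n\prod_{i=1}^m\Big((1+\eta\theta\sigma_i^2)\lambda-\eta\sigma_i^2\Big). \tag{6}$$

Both sides are polynomials, so (6) holds for all $\lambda$. Hence the eigenvalues of $\mathcal{Q}_{\eta,\theta}^{-1}\mathcal{A}$ are $1$, taken $n$ times, and the positive numbers $\lambda_i=\eta\sigma_i^2/(1+\eta\theta\sigma_i^2)$. Subtracting them from $1$ gives the first assertion.

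Finally, $|1-\lambda_i|<1$ if and only if $1/\lambda_i=\theta+1/(\eta\sigma_i^2)$ exceeds $1/2$. This quantity is smallest for $i=1$, and $\theta>0$ by assumption, which gives (4). □

**Remark 2.1.** Only the sufficiency of (4) is stated in [9], although its necessity is implicit in the proof given there.

**Remark 2.2.** A number $\mu_i$ in (3) is itself zero when $\eta(1-\theta)\sigma_i^2=1$, and then the algebraic multiplicity of $0$ exceeds $n$. For this reason we have stated the spectrum as a list. The geometric multiplicity of $0$ is always exactly $n$. Indeed,

$$(\mathcal{Q}_{\eta,\theta}-\mathcal{A})\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}-B^T\\ \frac1\eta I\end{pmatrix}(y-\eta\theta Bx),$$

so the null space of $\Upsilon_{\eta,\theta}$ is $\{(x;\eta\theta Bx):x\in\mathbb{R}^n\}$.

## 3. Choice of the parameters

We keep the assumptions of Theorem 2.1. By (4), any $\theta\geqslant1/2$ gives convergence for all $\eta>0$. The choice $\theta=1$, $\eta=t$ is the method of [4], and (3) recovers its spectral radius $1/(1+t\sigma_m^2)$.

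The optimal parameters of [9, Theorem 3.1] follow from (3) by the standard balancing argument, which is also the one used in [9]. Fix $\delta=\eta\theta>0$ and put $\omega_i=\sigma_i^2/(1+\delta\sigma_i^2)$. Then $\omega_1\geqslant\cdots\geqslant\omega_m>0$ and $\mu_i=1-\eta\omega_i$, so

$$\rho(\Upsilon_{\eta,\delta/\eta})=\max\{\eta\omega_1-1,\ 1-\eta\omega_m\}.$$

The first term increases with $\eta$ and the second decreases, so the maximum is least where they agree. This yields

$$\eta^*=\frac{2}{\omega_1+\omega_m},\qquad\theta^*=\frac{\delta}{\eta^*},\qquad\rho(\Upsilon_{\eta^*,\theta^*})=\frac{\omega_1-\omega_m}{\omega_1+\omega_m}.$$

## 4. Comparison of the proofs

The only earlier proof of Theorem 2.1 that we know is the one in [9]. It first inverts $\mathcal{Q}_{\eta,\theta}$ and expresses the four blocks of $\Upsilon_{\eta,\theta}$ through $\mathcal{S}^{-1}$, where $\mathcal{S}=A+\eta\theta B^TB$. It then applies three similarity transformations, built in turn from $A^{\frac12}$, the singular vectors of $BA^{-\frac12}$, and its singular values. The resulting $3\times3$ block matrix is split into $m$ eigenvalue problems of order two, which are then solved. In Section 2 all of these steps are replaced by (5), one row operation, and the factorization

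$$\theta\lambda^2-(1+\theta)\lambda+1=(\lambda-1)(\theta\lambda-1).$$

Only the final scalar inequality is common to the two proofs.

A second route goes through the augmented Lagrangian theory. The substitution $p^{(k)}=y^{(k)}-\eta\theta(Bx^{(k)}-g)$ turns (2) into

$$\mathcal{S}x^{(k+1)}=f+\eta\theta B^Tg-B^Tp^{(k)},\qquad p^{(k+1)}=p^{(k)}+\eta\,(Bx^{(k+1)}-g).$$

This is the iteration of Fortin and Glowinski [7] with penalty $\eta\theta$ and step $\eta$, so (3) and (4) correspond to their classical results. A full proof along this route needs the change of variables, the error propagation matrix $I-\eta B\mathcal{S}^{-1}B^T$ (see also [6, Lemma 4.1]), and a separate computation of its spectrum. The last step can be done with the identity $(B\mathcal{S}^{-1}B^T)^{-1}=(BA^{-1}B^T)^{-1}+\eta\theta I$ (see [8]). For a related preconditioner, Wu and Salkuyeh in [10, Theorem 4] multiply out the preconditioned matrix and likewise arrive at a block of the type $B\mathcal{S}^{-1}B^T$, whose spectrum remains to be found. The proof in Section 2 needs no change of variables and never uses $\mathcal{S}^{-1}$.

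The idea closest to ours is the elimination of $y$ from the eigenvector equations, which is common for Uzawa-type and shift-splitting methods (see [1] and [10, Theorem 1]). It produces a quadratic equation whose coefficients depend on the eigenvector. That argument treats degenerate cases separately and does not by itself count algebraic multiplicities. Our row operation is the same elimination, carried out in the determinant, where neither difficulty occurs. Characteristic polynomials have been computed directly for other block preconditioners, for example in [2], and we claim no novelty for the technique itself.

## 5. Conclusion

For $A$ SPD, $B$ of full row rank and $\eta,\theta>0$, we have derived the factorization (6) from one block row operation. It gives the spectra of the GPIU2 iteration matrix and of the preconditioned matrix, with multiplicities, and the exact range of positive parameters for which the method converges. The main theorem of [9] thus follows in full without computing the iteration matrix or any eigenvector.
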